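\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,hyperref}

\title{Sharp Stochastic Separability of Embedding Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\newenvironment{pf}{\noindent\textbf{Proof}:\ }{\hfill$\square$\par\medskip}

\begin{document}
\maketitle

\begin{abstract}
Learned representations of different object categories are often linearly
separable. Zhang recently proposed an explanation: classes with independent
components, bounded total variance and distinct means should be separated by
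almost every non-singular direction in high dimension. That statement needs a
stronger hypothesis. This paper supplies one, removes the independence
assumption, and finds the optimal bound for Gaussian projections of every rank
$k$.

Let $R=V/(\eps\gamma^2)$, where $V$ is the total variance, $\eps$ the tolerated
error and $\gamma$ the soft margin at level $\eps$. There are two main results.

1. The projected classes keep a positive soft margin, and hence have error
below $\eps$, except with probability at most $p(\chi_k^2\le\kappa R)$, where
$\kappa=0.4049\ldots$ For $\eps\le1/4$ this is exactly the worst case, for
every $k$ and $R$.

2. If only the error is to stay below $\eps\le1/10$, the minimal embedding
dimension at any fixed confidence is $\kappa_0R+O(\sqrt R)$, where
$\kappa_0=0.1657\ldots$

The first result rests on an optimal bound, in terms of width and distance, for
the probability that a Gaussian projection makes two convex sets collide.
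\end{abstract}

\section{Introduction}

High dimension often simplifies classification. The stochastic separation
theorems of Gorban \& Tyukin \cite{GT} are a well-known instance: each point of
a very large random sample can be cut off from the others by a hyperplane.
Grechuk et al.\ obtained optimal bounds for several families of distributions
\cite{GGT}, and recently characterized the distributions for which
exponentially many points are separable \cite{OneShot}. These theorems separate
one point from a sample. Object recognition asks instead for the separation of
two distributions, each lying near an object manifold \cite{Chung}.

Zhang \cite{Zhang} modelled such manifolds by random vectors $X,Y\in\R^n$ with
independent components and bounded total variance, and proved that their random
one-dimensional projections concentrate. The main theorem there asserts that
distinct means then give separation with error $\eps$ and confidence
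$1-\delta$ once $n$ is large. The paper closes by asking for the minimal
embedding dimension in terms of $\eps$ and $\delta$. However, a random unit
direction shrinks the gap between the means as fast as it shrinks the classes.
Section~\ref{sec:sep} gives a counterexample to the assertion. The dimension
that does help is the rank $k$ of the projection, and we answer the question
for this dimension.

Separation after random projection has been studied under stronger
assumptions. For data in the unit ball with margin $\gamma$, rank
$O(\gamma^{-2}\log(1/(\eps\delta)))$ suffices \cite{AV,BBV}. Shi et al.\
\cite{Shi} observed that a margin alone is not enough for unbounded data.
Kushnir et al.\ \cite{KJS} treated one-dimensional projections of Gaussian
classes. Dasgupta et al.\ \cite{DHV} showed that typical projections of
well-spread distributions resemble Gaussian scale mixtures, and such mixtures
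appear in our bounds too.

The closest work is geometric. Bandeira, Mixon \& Recht \cite{BMR} asked when
two convex sets stay disjoint under a Gaussian projection, which they called the
rare eclipse problem. They used Gordon's escape theorem \cite{Gordon} and
derived an explicit bound for ellipsoids. For a given cone, the phase
transition is located by its statistical dimension \cite{ALMT}. Dey \& Xu
\cite{DX} recently gave width bounds, with unspecified constants, for projected
convex programs. These estimates come from concentration inequalities and do
not identify the worst-case failure probability at a given rank.

We identify that probability by comparing volumes. A compact convex set with
Gaussian width $\omega$ and distance $\gamma$ from the origin meets the kernel
of the projection with probability at most $p(\chi_k\le\omega/\gamma)$, and no
smaller function of $k,\omega,\gamma$ will do. Applied to a trimmed region of
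$X-Y$, this gives the optimal separability theorem for the soft margin. A
second argument gives the sharp dimension for the error itself. In the setting
of \cite{Zhang}, it follows that the asserted conclusion holds for all pairs of
bounded total variance precisely when the distance between the means tends to
infinity, at any rate.

\section{Sharp Projection Concentration of Embedding Manifolds}

Let $\varphi$ be the standard normal density and $Q$ its upper tail. Put
\[
\kappa=\max_{x\in\R}\frac{\varphi(x)^2}{Q(x)}=0.4049\ldots,\qquad
\kappa_0=\max_{x>0}x^2Q(x)=0.1657\ldots,
\]
with maximizers $x_1$ and $x_0$ respectively. The appendix checks that
$Q(x_1)>1/4$ and $Q(x_0)>1/10$. Throughout, $\xi$ is a standard normal
variable, $g$ a standard Gaussian vector, and $G$ a $k\times n$ matrix of
independent standard normal entries. All are independent of the data. A
subscript on $p$ or $\E$ names the variable being averaged. We write $\chi_k$
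for the length of a standard Gaussian vector in $\R^k$, and $b_k$ for the
volume of the unit ball $\B^k$. For a nonempty compact convex set $K$, let
\[
\omega(K)=\E\max_{x\in K}g^\top x,\qquad d(K)=\min_{x\in K}\|x\|.
\]

A stochastic embedding manifold may have unbounded support, so we replace it by
a convex core. For an integrable random vector $D$ and $\eps\in(0,1)$, the
zonoid trimmed region of Koshevoy \& Mosler \cite{KM} is
\[
K_\eps(D)=\big\{\eps^{-1}\E[uD]:\ u\text{ a random variable},\
0\le u\le1,\ \E u=\eps\big\}.
\]
One may take $u$ to be a function of $D$. The region is compact and convex, and
$K_\eps(AD+c)=AK_\eps(D)+c$ for every matrix $A$ and vector $c$. The choice
$u=\eps\one_{\mathcal A}/p(\mathcal A)$ shows that
\begin{equation}\label{eq:cond}
\E[D\mid\mathcal A]\in K_\eps(D)\quad\text{whenever }p(\mathcal A)\ge\eps.
\end{equation}
For a scalar variable $\zeta$, let $T_\eps(\zeta)=\max K_\eps(\zeta)$ be the
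mean of its upper $\eps$-tail. The support function of $K_\eps(D)$ is then
$w\mapsto T_\eps(w^\top D)$. We use the formula of Rockafellar \& Uryasev
\cite{RU}:
\begin{equation}\label{eq:RU}
T_\eps(\zeta)=\min_{s\in\R}\big\{s+\eps^{-1}\E(\zeta-s)_+\big\}.
\end{equation}

\begin{theorem}[Width of an Embedding Manifold]\label{thm:width}
Let $D$ be integrable, let $c\in\R^n$, and put $\rho=\|D-c\|$. Then
\[
\omega(K_\eps(D))\le T_\eps(\rho\xi)\le\sqrt{\kappa\,\E\rho^2/\eps}.
\]
For $\eps\le1/4$, the second inequality is an equality when $\rho$ equals a
constant $a>0$ with probability $\eps/Q(x_1)$ and is zero otherwise.
\end{theorem}

\begin{pf}
By \eqref{eq:RU}, for every $s$ and $g$,
\[
\max_{x\in K_\eps(D)}g^\top(x-c)\le s+\eps^{-1}\E_D\big(g^\top(D-c)-s\big)_+.
\]
The variable $g^\top(D-c)$ has the law of $\rho\xi$. Averaging over $g$ and
then minimizing over $s$ gives the first inequality.

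For $r,s>0$ and $x=s/r$, the arithmetic--geometric mean inequality gives
\[
\E(r\xi-s)_+=r\varphi(x)-sQ(x)\le\frac{r^2\varphi(x)^2}{4sQ(x)}
\le\frac{\kappa r^2}{4s}.
\]
Hence $T_\eps(\rho\xi)\le s+\kappa\E\rho^2/(4s\eps)$, and the infimum over
$s>0$ is the second bound. For the two-point law, take
$u=\one\{\rho=a,\ \xi\ge x_1\}$. Then $\E u=\eps$ and
$\eps^{-1}\E[u\rho\xi]=a\varphi(x_1)/Q(x_1)=\sqrt{\kappa\E\rho^2/\eps}$.
\end{pf}

The width controls one-dimensional projections on average. The next lemma
passes to projections of any rank.

\begin{lemma}\label{lem:vol}
For every nonempty compact convex $L\subset\R^n$ and $t\ge0$,
\[
\E\vol_k(GL+t\B^k)\le b_k\big(\omega(L)+t\big)^k.
\]
\end{lemma}

\begin{pf}
The formulas of Steiner and Kubota \cite{Schneider} state that, for compact
convex $C\subset\R^k$,
\[
\frac{\vol_k(C+t\B^k)}{b_k}
=t^k+\sum_{j=1}^k\binom kj t^{k-j}\int\frac{\vol_j(P_EC)}{b_j}\,dE.
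\]
Here $P_E$ is the orthogonal projection onto $E$, and $dE$ is the uniform
probability on $j$-dimensional subspaces. Take $C=GL$. For fixed $E$, the map
$P_EG$ is a standard Gaussian $j\times n$ matrix in an orthonormal basis of
$E$. Inequality \eqref{eq:moment} of the appendix therefore gives
$\E\vol_j(P_EGL)\le b_j\omega(L)^j$. The binomial theorem finishes the proof.
\end{pf}

\begin{theorem}[Projection Distance Theorem]\label{thm:dist}
Let $K\subset\R^n$ be nonempty, compact and convex, with $\gamma=d(K)>0$. For
all $k\ge1$ and $t\ge0$,
\begin{equation}\label{eq:dist}
p\big(d(GK)\le t\big)\le p\big(\gamma\chi_k\le\omega(K)+t\big).
\end{equation}
More generally, let $e$ be a unit vector and $\gamma>0$ any number such that
$e^\top x\ge\gamma$ on $K$, and suppose that $L=P_{e^\perp}K$ contains $0$.
Then \eqref{eq:dist} holds with $\omega(L)$ in place of $\omega(K)$.
\end{theorem}

\begin{pf}
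If $\gamma e$ is the point of $K$ nearest to the origin, then
$e^\top x\ge\gamma$ on $K$ and $0\in L$. Moreover $\omega(L)\le\omega(K)$, by
Jensen's inequality in the coordinate $e^\top g$. So it suffices to prove the
general statement.

Suppose $\|Gx\|\le t$ for some $x=\alpha e+z\in K$, where $\alpha\ge\gamma$ and
$z\in L$. The point $z'=(\gamma/\alpha)z$ lies in $L$, and
$\|\gamma Ge+Gz'\|\le t$. Thus
\[
-Ge\in C:=\gamma^{-1}(GL+t\B^k).
\]
Since $L\subset e^\perp$, the standard Gaussian vector $-Ge$ is independent of
$C$.

Let $F(v)$ be the standard Gaussian measure of the centered ball of volume $v$
in $\R^k$. The Gaussian density decreases radially, so no set of volume $v$ has
measure larger than $F(v)$. Also $F$ is increasing and concave, because
\[
F'(v)=(2\pi)^{-k/2}\exp\big(-\tfrac12(v/b_k)^{2/k}\big).
\]
Conditioning on $C$, then using Jensen's inequality and Lemma~\ref{lem:vol}, we
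obtain
\[
p(-Ge\in C)\le\E F(\vol_kC)\le F(\E\vol_kC)
\le F\Big(b_k\Big(\frac{\omega(L)+t}{\gamma}\Big)^k\Big).
\]
The last term equals $p(\gamma\chi_k\le\omega(L)+t)$.
\end{pf}

The proof of Theorem~\ref{thm:main} will show that flat balls of growing
dimension attain \eqref{eq:dist} in the limit, for all values of the
parameters. Taking $K=A-B$ for disjoint compact convex sets gives
\begin{equation}\label{eq:eclipse}
p(GA\cap GB\ne\emptyset)\le
p\Big(\chi_k\le\frac{\omega(A)+\omega(B)}{\operatorname{dist}(A,B)}\Big).
\end{equation}

To compare with \cite{BMR}, take ellipsoids $c_i+A_i\B^n$ with $A_i$ positive
semidefinite. Let $e$ be the direction of $c_1-c_2$, and put
\[
r=\frac{\|A_1\|_F+\|A_2\|_F}{\|c_1-c_2\|-\|A_1e\|-\|A_2e\|}.
\]
When the denominator is positive, their bound on the collision probability is
$\exp(-\frac12(\E\chi_k-r-1/\sqrt{2\pi})_+^2)$. The numerator of $r$ is at
least the sum of the widths, and the denominator is at most the distance. So
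\eqref{eq:eclipse} gives $p(\chi_k\le r)$, which is smaller by Gaussian
concentration. It is of order $r^k$ as $r\to0$, whereas the earlier bound does
not tend to zero. Inequality \eqref{eq:eclipse} also covers disjoint ellipsoids
for which the denominator is not positive. For a particular pair of sets, full
knowledge of the cone generated by $A-B$ can of course say more than width and
distance do.

\section{Sharp Projection Separability of Embedding Manifolds}\label{sec:sep}

Let $X,Y$ be integrable random vectors in $\R^n$, with arbitrary dependence
between components, and put
\[
D=X-Y,\qquad\Delta=\E D,\qquad V=\E\|D-\Delta\|^2.
\]
For independent classes, $V$ is the sum of the two total variances. As in
\cite{Zhang}, the error of a direction $w$ is $p(w^\top X\le w^\top Y)$. We
call $D$ \emph{$\eps$-separable} if some direction has error less than $\eps$.

Distinct means do not imply separability. Take independent
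$X\sim\mathcal N(me_1,\Sigma)$ and $Y\sim\mathcal N(0,\Sigma)$, where $m>0$ and
$\Sigma=\operatorname{diag}(2^{-1},\dots,2^{-n})$. The components are
independent and $V<2$. Since $2w^\top\Sigma w\ge w_1^2$, every direction in
every dimension has error
\begin{equation}\label{eq:counter}
Q\big(mw_1/\sqrt{2w^\top\Sigma w}\big)\ge Q(m).
\end{equation}
This contradicts \cite[Theorem 4]{Zhang} for $\eps<Q(m)$. The proof there
applies a concentration theorem for a fixed radius to the radius
$w^\top\Delta/2$, which here is typically of order $n^{-1/2}$.

We therefore strengthen the non-singularity condition $w^\top\Delta>0$. Define
the soft margin
\[
\gamma_\eps(D)=d(K_\eps(D))=\max_{\|w\|\le1}\big(-T_\eps(-w^\top D)\big).
\]
It is positive when, for some $w$, the lowest $\eps$-fraction of the values of
$w^\top D$ has positive mean. The condition of \cite{Zhang} corresponds to
$\eps=1$. By \eqref{eq:RU},
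$-T_\eps(-w^\top D)=\max_b\{b-\eps^{-1}\E(b-w^\top D)_+\}$, and a positive
value requires $b>0$. Rescaling $w$ gives
\[
\gamma_\eps(D)>0\iff\inf_{w\in\R^n}\E(1-w^\top D)_+<\eps
\ \Longrightarrow\ D\text{ is $\eps$-separable}.
\]
This link between reduced convex hulls and the hinge loss is familiar from
support vector machines \cite{BB}.

\begin{theorem}[Sharp Stochastic Separability Theorem]\label{thm:main}
Let $\eps\in(0,1)$ and $\gamma=\gamma_\eps(D)>0$. Put $\rho=\|D-c\|$ for a
fixed $c\in\R^n$. For all $k\ge1$ and $t\ge0$,
\begin{equation}\label{eq:main1}
p_G\big(\gamma_\eps(GD)\le t\big)\le
p\big(\gamma\chi_k\le T_\eps(\rho\xi)+t\big).
\end{equation}
If $V\le\eps\gamma^2R$, then
\begin{equation}\label{eq:main2}
p_G(GD\text{ is not $\eps$-separable})\le
p_G\big(\gamma_\eps(GD)=0\big)\le p(\chi_k^2\le\kappa R).
\end{equation}
These bounds on the margin are optimal. Given $k,t,\eps,\gamma$ and any
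integrable law of $\rho$, the right side of \eqref{eq:main1} is the supremum of
the left side over $n$, $D$ and $c$. Given $k$, $R>0$ and $\eps\le1/4$, the
last term of \eqref{eq:main2} is the supremum of the middle term.
\end{theorem}

\begin{pf}
Since $K_\eps(GD)=GK_\eps(D)$, Theorems~\ref{thm:width} and~\ref{thm:dist} give
\eqref{eq:main1}. Taking $c=\Delta$ and $t=0$, and using the second inequality
of Theorem~\ref{thm:width}, gives \eqref{eq:main2}.

For optimality, let $U_n$ be uniform on $\mathbb S^{n-1}$ and independent of
$\rho$. Take $Y=0$, $X=D_n=(\gamma,\rho U_n)\in\R^{1+n}$ and $c=(\gamma,0)$. By
rotation invariance,
\[
K_\eps(D_n)=\{\gamma\}\times r_n\B^n,\qquad r_n=T_\eps(\rho U_{n,1}).
\]
In particular $\gamma_\eps(D_n)=\gamma$. Realize $U_n$ by normalizing the first
$n$ terms of an independent standard normal sequence that starts with $\xi$.
Then $\sqrt n\,U_{n,1}\to\xi$ almost surely. This sequence is bounded in $L^2$,
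so it also converges in $L^1$. As $\rho$ is independent of it and $T_\eps$ is
$\eps^{-1}$-Lipschitz on $L^1$, we get $\sqrt n\,r_n\to T_\eps(\rho\xi)$.

Write $G=(h,G')$, where $h$ is the first column. For $n\ge k$, let $s_n$ be the
smallest singular value of the $k\times n$ matrix $G'$. The law of large
numbers gives $G'G'^\top/n\to I_k$, so $s_n/\sqrt n\to1$ in probability. Since
$G'\B^n\supset s_n\B^k$,
\[
\gamma_\eps(GD_n)\le(\gamma\|h\|-r_ns_n)_+.
\]
The variable $\|h\|$ has the continuous law of $\chi_k$. Therefore
\[
\liminf_{n\to\infty}p_G\big(\gamma_\eps(GD_n)\le t\big)\ge
p\big(\gamma\chi_k\le T_\eps(\rho\xi)+t\big).
\]
For the last assertion, use the two-point law of Theorem~\ref{thm:width},
scaled so that $\E\rho^2=\eps\gamma^2R$.
\end{pf}

The hypothesis is necessary for a positive projected margin, because
$0\in K_\eps(D)$ implies $0\in K_\eps(GD)$ for every $G$.

There is also a version with a threshold. Suppose $K_\eps(X)$ and $K_\eps(Y)$
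are at distance $\gamma>0$, and the classes have total variances $V_X,V_Y$. By
\eqref{eq:eclipse} and Theorem~\ref{thm:width}, the projected regions are
disjoint except with probability at most
$p\big(\chi_k^2\le\kappa(\sqrt{V_X}+\sqrt{V_Y})^2/(\eps\gamma^2)\big)$. By
\eqref{eq:cond}, a hyperplane strictly between them misclassifies less than a
fraction $\eps$ of each class.

We next use only the quantities that occur in \cite{Zhang}.

\begin{corollary}[Separability from Means and Total Variance]\label{cor}
Suppose that $\eps\|\Delta\|^2>(1-\eps)V$. Then \eqref{eq:main2} holds with
\[
R=\frac{V}{\eps\|\Delta\|^2-(1-\eps)V}.
\]
In particular, let $W$ be uniform on $\mathbb S^{n-1}$. In every dimension $n$,
with probability at least $1-p(\chi_1^2\le\kappa R)\ge1-\sqrt{2\kappa R/\pi}$,
\begin{equation}\label{eq:rank1}
p_{X,Y}\big(\sign(W^\top\Delta)\,W^\top(X-Y)>0\big)>1-\eps.
\end{equation}
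\end{corollary}

\begin{pf}
Put $m=\|\Delta\|$, $e=\Delta/m$, $\sigma^2=\Var(e^\top D)$ and
$\beta=\sqrt{(1-\eps)/\eps}$. An admissible $u$ has variance at most
$\eps(1-\eps)$. Thus each $x=\eps^{-1}\E[uD]$ in $K_\eps(D)$ satisfies
\[
e^\top x=m+\eps^{-1}\Cov(u,e^\top D)\ge m-\beta\sigma>0.
\]
The set $L=K_\eps(P_{e^\perp}D)$ contains $P_{e^\perp}\Delta=0$, and
Theorem~\ref{thm:width} gives $\omega(L)^2\le\kappa(V-\sigma^2)/\eps$. The
identity
\[
V(m-\beta\sigma)^2-(V-\sigma^2)(m^2-\beta^2V)=(\beta V-\sigma m)^2
\]
then shows that $\omega(L)^2/(m-\beta\sigma)^2\le\kappa R$. The general form of
Theorem~\ref{thm:dist} gives \eqref{eq:main2}.

For $k=1$, take $W=G^\top/\|G\|$. Outside the exceptional event, the interval
$W^\top K_\eps(D)$ avoids $0$. It contains $W^\top\Delta$, so all its points
have that sign. Now \eqref{eq:cond} gives \eqref{eq:rank1}. Finally, the
density of $\chi_1$ is at most $\sqrt{2/\pi}$.
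\end{pf}

Three observations show how little can be improved.
\begin{enumerate}
\item If $V$ is bounded and $\|\Delta\|\to\infty$, the conclusion of
\cite[Theorem 4]{Zhang} holds for all $\eps$ and $\delta$. If the distances
$\|\Delta\|$ have a bounded subsequence, \eqref{eq:counter} gives classes with
those distances for which it fails.

\item The hypothesis cannot be relaxed. Let $D$ equal $0$ with probability
$\eps$ and $\Delta/(1-\eps)$ otherwise. Then $\eps\|\Delta\|^2=(1-\eps)V$, and
every direction has error at least $\eps$.

\item For $\eps\le1/3$, the coefficient $\sqrt{2\kappa/\pi}=0.507\ldots$ is
within $7\%$ of the best possible for \eqref{eq:rank1}. Let $v_1,v_2,v_3$ be
planar unit vectors at angles $2\pi/3$. Let $D$ equal each $(1,av_i)$ with
probability $\eps$, and $(1,0)$ otherwise. Then $R\sim3a^2$ as $a\to0$. Since
$\E\max_iv_i^\top g=3\sqrt3/(2\sqrt{2\pi})$, inequality \eqref{eq:rank1} fails
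with probability
\[
p\big(|\xi|\le a\max_iv_i^\top g\big)\sim\frac{3\sqrt3}{2\pi}\,a
\sim\frac3{2\pi}\sqrt R,\qquad\frac3{2\pi}=0.477\ldots
\]
\end{enumerate}

For $\eps\le1/4$, Theorem~\ref{thm:main} determines the minimal dimension that
guarantees a positive margin with confidence $1-\delta$. It is the least $k$
with $p(\chi_k^2\le\kappa R)\le\delta$. If only the error matters and $R$ is
large, fewer dimensions suffice, because the classifier can cancel the
directions of large variance. The following lemma controls the directions that
remain.

\begin{lemma}\label{lem:var}
Let $\alpha$ be a random variable and $Z$ a square-integrable random vector,
with any joint law. Let $\lambda$ be the largest eigenvalue of
$M=\E ZZ^\top$. For $t>0$, put
\[
S_t(g)=t^2\,\E_{\alpha,Z}\big[\alpha_+^2\,\one\{t\alpha+g^\top Z\le0\}\big].
\]
Then $\E S_t(g)\le\kappa_0\tr M$ and $\Var S_t(g)\le\lambda\tr M$.
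\end{lemma}

\begin{pf}
Only the event $J=\{\alpha>0,\ Z\ne0\}$ contributes. On $J$, put $r=\|Z\|$,
$x=t\alpha/r$ and $\theta=-Z/r$. The integrand is
$r^2x^2\one\{\theta^\top g\ge x\}$. Its mean over $g$ is
$r^2x^2Q(x)\le\kappa_0r^2$, which proves the first bound.

Expand $\one\{\xi\ge x\}$ in orthonormal Hermite polynomials, with coefficients
$c_l(x)$. Then $c_1(x)=\varphi(x)$ and $\sum_lc_l(x)^2=Q(x)$. For unit vectors
$\theta,\theta'$ with inner product $\tau$, the Cauchy--Schwarz inequality
gives
\begin{align*}
\Cov\big(\one\{\theta^\top g\ge x\},\one\{\theta'^\top g\ge x'\}\big)
&=\sum_{l\ge1}c_l(x)c_l(x')\tau^l\\
&\le\varphi(x)\varphi(x')\tau+\sqrt{Q(x)Q(x')}\,\tau^2.
\end{align*}
For $x>0$ we have $x^2\varphi(x)\le1/2$ and
$x^4Q(x)\le x^3\varphi(x)\le1/2$. The latter bound and Minkowski's inequality
show that $S_t(g)\in L^2$. Multiply the covariance bound by
$r^2x^2r'^2x'^2$ and integrate over two independent copies of $(\alpha,Z)$.
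With $f=rx^2\varphi(x)$ on $J$ and $f=0$ elsewhere, this yields
\[
\Var S_t(g)\le\|\E[fZ]\|^2+\tfrac12\E(Z^\top Z')^2
\le\lambda\E f^2+\tfrac12\tr M^2\le\tfrac34\lambda\tr M.
\]
The second bound follows.
\end{pf}

\begin{theorem}[Minimal Embedding Dimension]\label{thm:dim}
For $R>0$, let $\delta_k(\eps,R)$ be the supremum of
$p_G(GD\text{ is not $\eps$-separable})$ over all $n$ and all $D$ with
$\gamma_\eps(D)>0$ and $V\le\eps\gamma_\eps(D)^2R$. Then
\begin{align}
\delta_k(\eps,R)&\le\frac{13R}{(k-1-\kappa_0R)^2}
&&\text{if }\kappa_0R+1<k\le2\kappa_0R,\label{eq:up}\\
\delta_k(\eps,R)&\ge p(\chi_k^2\le\kappa_0R)
&&\text{if }k\ge1,\ \eps\le1/10.\label{eq:low}
\end{align}
Consequently, for fixed $\delta\in(0,1)$, the least $k$ with
$\delta_k(\eps,R)\le\delta$ is $\kappa_0R+O(\sqrt R)$ as $R\to\infty$,
uniformly in $\eps\le1/10$.
\end{theorem}

\begin{pf}
We first construct a classifier. Put $\gamma=\gamma_\eps(D)$ and
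$\bar V=\eps\gamma^2R$. Let $\gamma e$ be the point of $K_\eps(D)$ nearest to
the origin, and let $\alpha=e^\top D$. The covariance of $P_{e^\perp}D$ has
trace at most $\bar V$. So the number $j$ of its eigenvalues above $2\bar V/k$
satisfies $j<k/2$. Let $F\subset e^\perp$ be spanned by the corresponding
eigenvectors and $P_{e^\perp}\Delta$. Put $E=(F+\R e)^\perp$ and $Z=P_ED$. Then
$Z$ is centered, and in the notation of Lemma~\ref{lem:var},
\begin{equation}\label{eq:spec}
\lambda\le2\bar V/k,\qquad\tr M\le\bar V(1-2j/k).
\end{equation}

Let $H=(GF)^\perp\subset\R^k$. Since $k\ge2$, its dimension is almost surely
$\ell=k-\dim F\ge k-j-1\ge1$. Set
\[
t=\|P_HGe\|,\qquad v=P_HGe/t,\qquad g=P_EG^\top v.
\]
The restrictions of $G$ to $F$, $\R e$ and $E$ are independent. Hence $t^2$ has
the law of $\chi_\ell^2$, and $g$ is a standard Gaussian vector in $E$
independent of $t$. As $v$ is orthogonal to $GF$,
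\[
v^\top GD=t\alpha+g^\top Z.
\]

Fix a $G$ for which $GD$ is not $\eps$-separable. The event
$\mathcal A=\{t\alpha+g^\top Z\le0\}$ then has probability at least $\eps$. By
\eqref{eq:cond}, $\E_D[\alpha\mid\mathcal A]\ge\gamma$, and Jensen's inequality
gives $\E_D[\alpha_+^2\one_{\mathcal A}]\ge\eps\gamma^2$. So failure implies
\[
N:=S_t(g)/(\eps\gamma^2)\ge t^2.
\]
By Lemma~\ref{lem:var} and \eqref{eq:spec},
\[
\E[N\mid t]\le\mu:=\kappa_0R(1-2j/k),\qquad\Var(N\mid t)\le2R^2/k.
\]
Thus failure implies $\Psi\le\mu$, where $\Psi=t^2-(N-\E[N\mid t])$. The two
terms of $\Psi$ are uncorrelated. Hence $\E\Psi=\ell$ and, in the stated range
of $k$,
\[
\Var\Psi\le2k+2R^2/k\le(4\kappa_0+2/\kappa_0)R\le13R.
\]
The variance that was cancelled pays for the $j$ dimensions spent on it:
\[
\ell-\mu\ge k-1-\kappa_0R+j(2\kappa_0R/k-1)\ge k-1-\kappa_0R>0.
\]
Chebyshev's inequality now proves \eqref{eq:up}.

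For \eqref{eq:low}, put $q=\eps/Q(x_0)<1$ and $a^2=\eps R/q$. Let $\eta$ equal
$a$ with probability $q$ and $0$ otherwise, and let
$\zeta\sim\mathcal N(0,I_n)$ be independent of it. The vector
$D_n=(1,\eta\zeta/\sqrt n)$ has soft margin $1$ and total variance $\eps R$.
With $h$ and $s_n$ as in the proof of Theorem~\ref{thm:main}, every unit vector
$v\in\R^k$ satisfies
\[
p_{D_n}(v^\top GD_n\le0)\ge q\,Q\big(\sqrt n\,\|h\|/(as_n)\big).
\]
This is at least $\eps$ when $\|h\|\le ax_0s_n/\sqrt n$. Since
$a^2x_0^2=\kappa_0R$, letting $n\to\infty$ gives \eqref{eq:low}.

For large $R$, \eqref{eq:up} shows that
$k=\lceil\kappa_0R+1+\sqrt{13R/\delta}\,\rceil$ suffices. If
$k<\kappa_0R-\sqrt{2\kappa_0R/(1-\delta)}$, then Chebyshev's inequality gives
$p(\chi_k^2\le\kappa_0R)>\delta$, so by \eqref{eq:low} such a $k$ does not
suffice.
\end{pf}

The upper bounds on the error extend to every $\eps$-separable $D$ of finite
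variance. Such a $D$ admits a unit vector $e$ and $\gamma>0$ with
$\eps_0=p(e^\top D<\gamma)<\eps$. Conditioned on $e^\top D\ge\gamma$, it has
total variance at most $V/(1-\eps_0)$ and soft margin at least $\gamma$ at
every level. Apply the theorems to this conditional law at level
$(\eps-\eps_0)/(1-\eps_0)$. The probability that $GD$ is not $\eps$-separable
is then bounded by the right sides of \eqref{eq:main2} and \eqref{eq:up}, with
$R=V/((\eps-\eps_0)\gamma^2)$.

\section{Discussions and Perspectives}

Bounded total variance does not create separability. It allows separability
that is already present to survive a random projection, at a cost measured by
$R=V/(\eps\gamma^2)$ and independent of the ambient dimension. For large $R$,
the worst case requires about $0.405R$ dimensions to keep the hinge loss below
$\eps$, and about $0.166R$ to keep the error below $\eps$. For representation
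learning, this points to the ratio of total variance to squared soft margin as
the quantity to reduce.

Some questions remain open. At fixed rank our result is exact for the margin,
but not for the error. For $\eps\le1/10$ we have shown that
\[
p(\chi_k^2\le\kappa_0R)\le\delta_k(\eps,R)\le p(\chi_k^2\le\kappa R),
\]
and that $\kappa_0$ is the correct constant at large rank. At rank one, the
triangular example beats this lower bound for small $R$. It is the propeller
configuration of Khot \& Naor \cite{KN}, whose optimality among Gaussian
partitions was proved recently \cite{OpenAI,Heilman}. We do not know whether
its coefficient $3/(2\pi)$ is optimal here. Next, the distributions that attain
$\kappa$ and $\kappa_0$ have dependent components, so independence might permit
smaller constants. Finally, it would be useful to know what survives for sparse
or nonlinear random maps.

\appendix
\section{Mean Volumes of Gaussian Images}

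Let $L\subset\R^n$ be nonempty, compact and convex, with intrinsic volumes
$\mathcal V_j(L)$. Let $G_j$ be a standard Gaussian $j\times n$ matrix. We use
two published results, valid for $1\le j\le n$. The first is Tsirelson's
formula \cite{Tsirelson}, and the second is the inequality of Chevet
\cite{Chevet} and McMullen \cite{McMullen}:
\[
\mathcal V_j(L)=\frac{(2\pi)^{j/2}}{j!\,b_j}\,\E\vol_j(G_jL),\qquad
\mathcal V_j(L)\le\frac{\mathcal V_1(L)^j}{j!}.
\]
For $j=1$ the formula reads $\mathcal V_1(L)=\sqrt{2\pi}\,\omega(L)$.
Substitution gives
\begin{equation}\label{eq:moment}
\E\vol_j(G_jL)\le b_j\,\omega(L)^j.
\end{equation}
For $j>n$ the left side is zero, so \eqref{eq:moment} holds for all $j\ge1$.

\section{The Constants $\kappa$ and $\kappa_0$}

The hazard rate $\nu=\varphi/Q$ satisfies $0<\nu'<1$. Indeed,
$\nu'=\nu(\nu-x)>0$ and $1-\nu'(x)=\Var(\xi\mid\xi>x)$. The logarithmic
derivatives of $\varphi^2/Q$ and $x^2Q$ are $\nu(x)-2x$ and $2/x-\nu(x)$. Both
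are strictly decreasing, and both are positive for small $x>0$. Since
$\nu(0.65)<1.26$ and $\nu(1.2)>1.68$, the maximizers are unique and satisfy
$x_1<0.65$ and $x_0<1.2$. Hence $Q(x_1)>0.257$ and $Q(x_0)>0.115$. Also
\[
0.165<1.44\,Q(1.2)\le\kappa_0\le\max_{x>0}x\varphi(x)<1/4,
\]
which gives $4\kappa_0+2/\kappa_0<13$. Numerically, $x_1\approx0.612$ and
$x_0\approx1.19$. The maximization defining $\kappa$, with
$Q(x_1)\approx0.27$, is the one behind Kelley's $27\%$ rule \cite{Kelley}.

\end{document}
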